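# Phase Unwrapping via Deterministic Annealing: Exact Minimization With L-Convex Cliques of Bounded Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bioucas-Dias and Valadão showed that a phase unwrapping energy with convex pairwise potentials is minimized exactly by $K$ graph cuts, where $K$ is the range of the wrap counts. We enlarge the class of energies and make the dependence on $K$ logarithmic. The energy may be any sum of $m$ real-valued L-convex potentials on cliques whose size is bounded by a constant. If the zero labeling has finite energy and the minimum is attained, a deterministic algorithm finds an exact minimizer with $m^{1+o(1)}\log(K+2)$ unit-cost arithmetic operations and potential evaluations. The bound does not depend on the values of the potentials. For deterministic algorithms that access clique-dependent potentials by evaluation, it is optimal up to the factor $m^{o(1)}$. Among finite shift-invariant potentials, the class treated is the largest one for which binary moves certify global optimality in the presence of convex pairwise terms.**

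***Index Terms*—Discrete convexity, energy minimization, higher order cliques, Markov random fields, network flows, phase unwrapping (PU), submodularity.**

## I. Introduction

Interferometric radar, magnetic resonance imaging, and optical interferometry record a phase $\phi$ only through its principal value $\psi$. Phase unwrapping (PU) looks for the integer image $\mathbf k$ in

$$\boldsymbol\phi=\boldsymbol\psi+2\pi\mathbf k .$$

Path following methods integrate phase differences locally, whereas minimum norm and Bayesian methods select $\mathbf k$ by minimizing an energy [2]. We study the complexity of that minimization. Below, $n$ is the number of sites, $m$ the number of cliques, and $K$ the range of an optimal $\mathbf k$.

*Descent methods* repeatedly add a binary image to $\mathbf k$. For convex pairwise potentials, Bioucas-Dias and Valadão [1] proved that such moves reach a global minimum. Their algorithm, PUMA, needs $K$ max-flow computations; see also [3], [4]. The factor $K$ is inherent in unit moves [5]. With planar max-flow [6], the cost on a two-dimensional grid is $O(Kn\log^3 n)$.

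*Scaling methods* depend logarithmically on $K$ but are far from linear in the image size. For general convex pairwise potentials, the bound of Ahuja, Hochbaum, and Orlin [7] is $O(nm\log(n^2/m)\log(nK))$.

*Continuous methods* solve minimum cost flow in almost-linear time [8], [9] and, with randomization, in near-linear time [10]. Their bounds depend on the bit length of the data. Convex costs are handled in [8] up to an additive error, and writing out a general potential exactly takes about $K$ arcs. For the difficulty of removing the dependence on bit length, see [11].

*Higher order methods* must go beyond graph cuts, which cannot represent every submodular function of four binary variables [12]. Local optimality still implies global optimality for L-convex energies [13]. For small cliques and bounded integer values, one binary move reduces to a few max-flow computations [14], but about $K$ moves remain necessary.

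### A. Contributions

We minimize any sum of L-convex potentials on cliques of bounded size, exactly and deterministically, in $m^{1+o(1)}\log(K+2)$ operations (Theorem 1). This covers the convex energies of [1], in any dimension, and patch energies that graph cuts cannot express. Section IV shows in what sense neither the class nor the bound can be improved much.

The algorithm cools a Gibbs density on each clique. The proof rests on three facts.

1. The level sets of an L-convex potential are described, up to constants, by lengths on the pairs of its sites.
2. The work of cooling is paid for by the growing likelihood of an optimal labeling.
3. The flow that keeps the densities consistent can be updated lazily, in time proportional to that work up to a factor $m^{o(1)}$.

Several ingredients are borrowed. Descent along minimum ratio cycles is due to [8], and we use the data structures of [15], which build on [16]. The link between Gibbs densities and interior point methods comes from [17], [18]. Fixing variables, contracting, and skipping idle scales follow Tardos [19] and Orlin [20]; contraction inside an interior point method also occurs in [15]. Lemma 2 is a multilabel analog of the approximation of submodular functions by directed cuts [21], which is used in [14]. Lemma 1 is standard proximity scaling, and Lemma 5 uses the familiar device of rebuilding levels at geometric rates.

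## II. Problem Formulation

Consider $n$ sites and $m$ cliques $Q$, each a set of at most $q$ sites. We assume that the cliques connect the sites, since components can be treated separately. The energy is

$$E(\mathbf k)=\sum_Q V_Q(\mathbf k_Q),\qquad \mathbf k\in\mathbb Z^n. \tag{1}$$

Each $V_Q:\mathbb Z^Q\to\mathbb R\cup\{+\infty\}$ is *L-convex*, which here means

$$V(k\vee k')+V(k\wedge k')\le V(k)+V(k'),\qquad V(k+\mathbf 1)=V(k). \tag{2}$$

The symbols $\vee$ and $\wedge$ denote the componentwise maximum and minimum. For two sites, (2) says that $V$ is a convex function of $k_j-k_i$. Convex unary terms are included by adding a reference site.

We use three properties of an L-convex function $V$ of $r$ variables [13, Ch. 7].

- **(M1)** The extension $V(x)=\int_0^1V(\lfloor x+\theta\mathbf 1\rfloor)\,d\theta$ to $\mathbb R^r$ is convex.
- **(M2)** If $V(k)$ is finite and minimal on $k+2\mathbb Z^r$, then $V$ has a minimizer in $k+\{0,\dots,r-1\}^r$.
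- **(M3)** If $V(k)$ is finite and minimal on $k+\{0,1\}^r$, then $k$ is a minimizer.

The extension is submodular and invariant under real shifts. It is affine on each simplex cut out by the hyperplanes $x_j-x_i\in\mathbb Z$ on which it is finite. Its minimum equals the integer minimum, and if $x$ is a minimizer, so is $\lfloor x\rfloor$.

An *operation* is an exact arithmetic operation or comparison on reals, an evaluation of one $V_Q$, or a word operation on $O(\log m)$ bits.

## III. Energy Minimization by Annealing: L-Convex Potentials

### A. Main Result and Reduction to a Bounded Range

*Theorem 1:* Fix $q$. Suppose that the potentials in (1) satisfy (2), that $E(\mathbf 0)$ is finite, and that $E$ has a minimizer with $\max_i k_i-\min_i k_i\le K$. A deterministic algorithm, which is not given $K$, finds a minimizer in

$$m^{1+o(1)}\log(K+2)$$

operations.

*Proof:* See the Appendix.

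Call an instance *bounded* if the following conditions hold.

- The numbers of sites, of cliques, and of pairs within cliques are at most $m$, a large power of two.
- $V_Q(0)$ is finite, and $V_Q(k)=+\infty$ unless $|k_i-k_j|\le m$ for all $i,j\in Q$.
- Each site is in at most three cliques, and two cliques share at most one site.

*Lemma 1:* The problem of Theorem 1 reduces to $O(\log(K+2))$ bounded instances of size $O(m)$.

*Proof:* See the Appendix.

For the rest of this section the instance is bounded. The letters $C$ and $c$ denote positive constants that depend only on $q$ and may change from line to line. We put $\eta=m^{-10}$. Two small parameters $\kappa,\varepsilon=m^{-o(1)}$ are chosen in (7).

For the analysis only, fix an integer minimizer $x^*$. By the sum rule for polyhedral convex functions, there are subgradients $f_Q\in\partial V_Q(x^*_Q)$ with $\sum_Qf_Q=0$. Vectors on $Q$ are padded with zeros when they are added. Define

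$$R_Q(z)=V_Q(z)-V_Q(x_Q^*)-f_Q\cdot(z-x_Q^*)\ge0 .$$

### B. Mapping Clique Densities Onto a Graph

Let $G$ have one arc $e=(i,j)$ for each pair of sites in a common clique. It is simple and has bounded degree. An arc is either *free* or *fixed* at an integer value. A fixing is *correct* if that value is $x^*_j-x^*_i$.

Let $X_Q$ be the affine space of vectors $z\in\mathbb R^Q$, modulo constants, whose differences agree with the fixed arcs of $Q$. Volumes on $X_Q$ are measured using differences $z_j-z_i$ as coordinates. A space consisting of one point has volume one.

The state consists of an inverse temperature $t\ge0$, which we call time, and a vector $y_Q\in\mathbb R^Q$ with zero sum for each clique. On $X_Q$, set

$$h_Q(z)=tV_Q(z)-y_Q\cdot z-\text{const},\qquad p_Q=e^{-h_Q}/Z_Q .$$

The constant makes $\min h_Q=0$, the factor $Z_Q$ makes $p_Q$ a probability density, and $0\cdot\infty=\infty$. Let $z^\circ$ be an integer minimizer of $h_Q$. We write $\mu_Q$, $\mathbb E$, and $\mathbb P$ for the mean, expectation, and probability under $p_Q$. We drop the index $Q$ when it is clear.

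The *width* $w_e$ of an arc $e=(i,j)$ is the length of the range of $z_j-z_i$ on $S=\{h\le1\}$. When all free arcs have positive width, define on the directions of $X_Q$

$$\|u\|=\max_{e=(i,j)\text{ free}}\frac{|u_j-u_i|}{w_e},\qquad B=\{u:\|u\|\le1\},\qquad \|y\|_*=\max_{u\in B}y\cdot u .$$

*Lemma 2:* The set $S$ is contained in $z^\circ+B$ and contains a translate of $q^{-4}B$. Moreover, the following hold for every vector $y$ with zero sum.

- (a) $c\le Z/\operatorname{vol}B\le C$, $\;p(z)\le Ce^{-\|z-z^\circ\|}/\operatorname{vol}B$, and $\mathbb Eh\le C$.
- (b) $\mathbb P(|y\cdot z-s|\ge c\|y\|_*)\ge c$ for every real $s$.
- (c) If $\|g-\mu\|\le c$, then $\mathbb E[y\cdot(z-g)]^+\ge c\|y\|_*$, and $g$ lies in every convex set of probability at least $1-c$.
- (d) If $p'$ is another such density on $X_Q$ and $\|p-p'\|_1\le c$, then the two norms agree within a factor $C$, and $\|\mu-\mu'\|\le C\|p-p'\|_1^{1/2}$.

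*Proof:* See the Appendix.

The algorithm examines a potential only when it *refreshes* the clique. A refresh first computes $z^\circ$. As long as some free arc $(i,j)$ of the clique has width below $m^{-2}$, it fixes that arc at $z_j^\circ-z_i^\circ$ and recomputes the widths.

Let the superscript $0$ refer to the resulting state. The refresh stores four items.

1. **Lengths.** For a free arc, $\ell_e$ is the power of two in $(w_e^0/2,w_e^0]$. For a fixed arc, $\ell_e=\eta$.
2. **Gradients.** A point $g_Q\in X_Q$ has coordinates in $\eta\mathbb Z$ and satisfies $\|g_Q-\mu^0\|^0\le\varepsilon$. The gradient of arc $(i,j)$ is $g_e=g_{Q,j}-g_{Q,i}$.
3. **Slope.** The vector $a_Q$ has zero sum and is a subgradient at $g_Q$ of $V_Q$ restricted to $X_Q$. Hence, on $X_Q$,
$$W_Q(z)=V_Q(z)-V_Q(g_Q)-a_Q\cdot(z-g_Q)\ge0 .$$
4. **Deadline.** A number $\omega\ge0$ satisfies $\mathbb P^0(W>\omega)\le3\varepsilon$ and $\mathbb P^0(W\ge\omega)\ge\varepsilon$. The deadline is $t^0+\varepsilon/\omega$, which is infinite if $\omega=0$.

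*Lemma 3:* A refresh takes $\varepsilon^{-O(q)}\log^2m$ operations.

*Proof:* See the Appendix.

The algorithm changes the state by increasing $t$ and by adding flow to $G$. Let $F_e$ be the flow added to $e$ since its clique was last refreshed. Let $\delta_Q$ be the vector of net inflows produced by $F$ on the arcs of $Q$. Between refreshes, $y_Q$ is defined implicitly by

$$y_Q=y_Q^0+(t-t^0)a_Q+\delta_Q . \tag{3}$$

*Lemma 4:* Suppose that the deadline of $Q$ has not been passed and that $\ell_e|F_e|\le2\varepsilon$ on its arcs. Then the current norm is within a factor $C$ of $\|\cdot\|^0$, and

$$\|\mu_Q-g_Q\|\le C\sqrt\varepsilon,\qquad \|ta_Q-y_Q\|_*\le C, \tag{4}$$

$$\|a_Q-f_Q\|_*+\mathbb EW_Q\le C\,\mathbb ER_Q . \tag{5}$$

*Proof:* See the Appendix.

### C. Moving Flow on the Graph

For a flow $v$, let $\partial v$ be its vector of net inflows, and put $\|v\|_\ell=\sum_e\ell_e|v_e|$. For a demand vector $d$ with zero sum, put

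$$\operatorname{opt}(d)=\min\{\|v\|_\ell:\partial v=d\}.$$

A *flat forest* is a forest whose nodes are copies of nodes of $G$. Each of its edges is a copy of an arc, or has length zero and joins two copies of one node.

We use the following known results. In (D1) and (D2), $G$ has bounded degree and polynomially bounded data, and it undergoes $N\le m^{O(1)}$ arc updates. For some $\gamma=m^{o(1)}$, the forests are maintained explicitly and deterministically in total time $(m+N)\gamma$. Each node or arc has at most $\gamma$ copies.

- **(D1)** [15, Th. 4.1] For a given scale $D$, one can maintain a flat forest with marked copies such that two properties hold. The nodes of any ball of radius $D/\gamma$ have marked copies in a common tree. Marked copies in one tree are within distance $\gamma D$ in that tree.
- **(D2)** [15, Sec. 3] One can maintain a flat forest and a $\gamma$-approximate minimum ratio cycle, given as a closed walk of at most $\gamma$ forest paths and arcs. Thus we obtain either a walk whose gradient is at most $-\kappa/\gamma$ times its length, or the guarantee that $\sum_eg_e\Delta_e\ge-\kappa\|\Delta\|_\ell$ for every circulation $\Delta$.
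- **(D3)** [9] Minimum cost flow on $s$ arcs, with integer data bounded by $m^{O(1)}$, is solved deterministically in time $s^{1+o(1)}\log^{O(1)}m$. By the usual reduction to shortest paths, so is a feasible system of $s$ difference constraints with such data.

We apply (D1) at $O(\log m)$ scales and enlarge $\gamma$. Then any two nodes have copies joined by a forest path of length at most $\gamma$ times their distance, and $\gamma$ bounds the number of copies in all the forests together.

*Lemma 5:* There are a number $\Lambda=m^{o(1)}$, independent of $\kappa$ and $\varepsilon$, and a deterministic data structure that holds a demand $d$ and accepts the following requests.

- *Reset* $d$ to zero, or change $O(1)$ of its entries.
- Read and clear $F_e$, and change $\ell_e$.
- *Cycle step:* add flow $\varepsilon/(\text{length of the walk})$ along a walk from (D2).
- *Time step* with limit $\bar\tau$: add $\tau v$, where $\tau=\min(\bar\tau,\varepsilon/\lambda)$. The structure chooses $v$ and $\lambda$ so that

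$$\partial v=d,\qquad \|v\|_\ell\le\lambda\le\Lambda\max\operatorname{opt}(d). \tag{6}$$

The maximum is over the time steps since the last reset, including the present one.

After each step the structure reports some arcs, and every unreported arc has $\ell_e|F_e|\le\varepsilon$. If $N_c$ counts the cycle steps and $U=\sum\lambda\tau$, there are at most $4(N_c+U/\varepsilon)$ reports. Any $N\le m^4$ requests cost $(m+N)m^{o(1)}$ operations.

*Proof:* See the Appendix.

### D. Energy Minimization Algorithm

With sufficiently large constants $C_1$ and $C_2$, take

$$\kappa=\frac1{C_1\Lambda\gamma}\ \text{ rounded down to a power of two},\qquad \varepsilon=\Big(\frac{\kappa}{C_2\gamma}\Big)^2 . \tag{7}$$

The generic constants $C$ and $c$ do not depend on $C_1$ or $C_2$.

A *block* is a connected component of the graph of fixed arcs. Let $\Pi$ be the linear map that collects the entries of each block at a representative site, and set

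$$b=\Pi\sum_Qa_Q .$$

A refresh changes $O(1)$ entries of $b$.

The algorithm works in rounds, each containing a *stage* $[T,2T]$. During a stage, an entry $b_i$ is *active* if $T|b_i|\ge\eta$. The demand $d$ is kept equal to $-b$ on the active entries and to zero elsewhere, with a correction at one designated site that makes its sum zero. Hence

$$\|b+d\|_1\le2m\eta/T. \tag{8}$$

The procedure CENTER first refreshes every clique that has a reported arc or has reached its deadline. Then, while (D2) returns a walk, it makes a cycle step and refreshes the cliques of the reported arcs. The resulting state is called *centered*.

**Algorithm 1** (bounded instances)

1. Set $t=0$ and all $y_Q=0$. Refresh every clique and call CENTER.
2. **While** $b\ne0$ or some deadline is finite, perform a round:
   - (i) Let $T$ be the least of the deadlines and of the numbers $\eta/|b_i|$. Replace $T$ by $\max(T,t)$.
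   - (ii) *Idle step:* raise $t$ to $T$ without adding flow. Call CENTER.
   - (iii) Reset the structure of Lemma 5 and load $d$.
   - (iv) **While** $t<2T$, make a time step that passes neither $2T$ nor any deadline, increase $t$ by its duration $\tau$, and call CENTER.
3. Solve the system below and return $\lfloor\hat x\rfloor$:

$$|\hat x_j-\hat x_i-g_e|\le2\kappa\ell_e\ \ (e\text{ free}),\qquad \hat x_j-\hat x_i=g_e\ \ (e\text{ fixed}). \tag{9}$$

Blocks are kept by union-find. Deadlines and the numbers $|b_i|$ are kept in search trees. A step changes $\ell_eF_e$ by at most $\varepsilon$, so the hypotheses of Lemma 4 hold throughout the run.

### E. Convergence Analysis

We regard each step as a continuous linear motion and define

$$\Phi=-\sum_Q\log p_Q(x_Q^*),\qquad \Gamma=\sum_Q\mathbb ER_Q,\qquad M=\sum_Q\int\big(\|d\delta_Q\|_*+\mathbb EW_Q\,dt\big).$$

Thus $\Phi$ is the negative log-likelihood of $x^*$, $\Gamma$ measures the optimality gap, and $M$ is the total movement. The integral runs over the steps; clearing $\delta_Q$ at a refresh does not count.

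An *event* is a refresh or a step of any of the three kinds. An initial part of the run is *regular* if it has at most $m^2$ events and all its fixings are correct.

*Lemma 6:* In a regular part of the run, the following hold.

- (a) In a centered state, (9) is feasible. If the state lies in a stage, then $\operatorname{opt}(d)\le C\Gamma+m^{-6}/T$.
- (b) A cycle step lowers $\Phi$ by at least $\kappa\varepsilon/(2\gamma)$.
- (c) In a time step, and in an idle step with $\lambda=0$, we have $d\Phi/dt\le-\Gamma/2+C\kappa\lambda$, up to an error whose absolute integral is at most $m^{-6}$ per round.
- (d) Consider a centered state and an earlier state, marked by primes, in the same round or the preceding one. The initialization counts as part of the first round. If $\nu$ arcs were fixed between the two states, then

$$\tfrac12(t-t')\Gamma\le\Phi'-\Phi+C\kappa(M-M')+C\nu\log m+2m^{-6}. \tag{10}$$

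*Proof:* See the Appendix.

Part (c) controls the time integral of the gap, whereas (6) involves its largest value in a stage. Part (d) supplies the missing pointwise bound.

*Lemma 7:* In a regular part of the run, $\Phi\le Cm\log m$. The number of events and the number of loaded demand entries are both $m^{1+o(1)}$.

*Proof:* See the Appendix.

## IV. Limits of the Result

By (M3), the local-to-global theorem of [1] holds for every energy covered by Theorem 1. No other finite shift-invariant potential can be admitted.

*Proposition 1:* Let $V:\mathbb Z^Q\to\mathbb R$ satisfy $V(k+\mathbf 1)=V(k)$ but not be L-convex. One can add convex pairwise terms to $V$ so that some labeling is not a minimizer, although no binary move improves it.

*Proof:* See the Appendix.

*Proposition 2:* Let $K\ge4$. Consider an image grid with $n\ge2$ sites and edge-dependent convex pairwise potentials given by evaluation. Even if a minimizer of range at most $K$ is promised, every deterministic exact algorithm needs $\Omega(n\log K)$ evaluations in the worst case.

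*Proof:* See the Appendix.

Since $m=\Theta(n)$ on a grid, Theorem 1 is optimal in this model up to the factor $m^{o(1)}$.

## V. Application Examples

For the usual PU energies, $K$ disappears from the bound.

*Corollary 1:* Fix $q$. Suppose that $E(\mathbf 0)$ is finite and that every $V_Q$ is L-convex and has a minimizer of range at most $r$. Then $E$ has a minimizer of range at most $r(n-1)$. If $r\le m^{O(1)}$, a minimizer is found in $m^{1+o(1)}$ operations.

*Proof:* See the Appendix.

*1) Pairwise potentials:* Take the energy of [1] with arbitrary nonnegative quality weights. Let its potential be either the classical $L^p$ potential, for any real $p\ge1$, or a finite convex function of the phase difference with a minimum at zero. Then $r=1$, and exact unwrapping costs $n^{1+o(1)}$ operations, for images and for volumes. By comparison, a ramp of constant slope on a square image has $K=\Theta(\sqrt n)$, so PUMA spends $\Omega(n^{3/2})$ operations on it.

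*2) Patch potentials:* A function of $\phi_Q$ that is submodular and invariant under adding constants gives an L-convex function of $\mathbf k_Q$. One example is the soft oscillation

$$\log\sum_{i,j\in Q}e^{\phi_i-\phi_j}$$

on $3\times3$ patches. It is within $2\log q$ of $\max\phi_Q-\min\phi_Q$, so $r=O(1)$ and the cost is again $n^{1+o(1)}$.

With a reference site, every submodular function of binary variables is also an L-convex potential. Thus Theorem 1 with $q=5$ already includes the potentials of [12] that have no graph cut representation.

## VI. Concluding Remarks

We have replaced the $K$ max-flow computations of [1] by $m^{1+o(1)}\log(K+2)$ deterministic operations, and convex pairwise terms by arbitrary L-convex cliques of bounded size.

The result is asymptotic and is stated for unit-cost real arithmetic. The factor $m^{o(1)}$ is large and grows with $q$, and we report no implementation. For pairwise energies on planar grids with small $K$, PUMA remains preferable. The truncated and other nonconvex potentials treated heuristically in [1] are outside our scope.

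## Appendix

### Proof of Lemma 1

For a power of two $D$, let $E_D$ be $E$ with the constraints $|k_i-k_j|\le D$ inside each clique. These constraints preserve (2). By connectivity, $\mathbf 0$ minimizes $E_D$ on $2D\mathbb Z^n$.

Suppose that $k$ minimizes $E_D$ on $2s\mathbb Z^n$. The function $x\mapsto E_D(k+sx)$ is a sum of L-convex potentials, and by (M2) it has a minimizer of range less than $n$. We may therefore bound its differences by $n$.

Give each site one copy for every clique containing it. Join consecutive copies by a potential that is $0$ when they agree and $+\infty$ otherwise. The result is a bounded instance of size $O(m)$, whose solution minimizes $E_D$ on $s\mathbb Z^n$. Hence $1+\log_2D$ bounded instances suffice to minimize $E_D$.

By (M1), $\min E_D$ is a convex nonincreasing function of the integer $D$. Try $D=2,4,16,\dots$, squaring each time, until two successive minima agree. By convexity their common value is $\min E$. Agreement occurs at the latest when the smaller $D$ is at least $K$, so $O(\log(K+2))$ instances are used in total. ∎

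### Proof of Lemma 2

Translate so that $z^\circ=0$, put $h=+\infty$ outside $X_Q$, and let $r=|Q|$. Since $h$ is submodular and nonnegative, both $h(z\vee z')$ and $h(z\wedge z')$ are at most $h(z)+h(z')$.

Let $d_{ij}=\max_S(z_j-z_i)$. Choose $z^{ij}\in S$ attaining it, normalized by $z^{ij}_i=0$. Define

$$P=\{u:u_j-u_i\le d_{ij}\text{ for all }i,j\}.$$

The vector $\bigvee_jz^{ij}$ has $l$th coordinate $d_{il}$. Therefore every $u\in P$ satisfies

$$u=\bigwedge_i\Big(u_i\mathbf 1+\bigvee_jz^{ij}\Big).$$

It follows that $h(u)\le r^2$. By convexity, $r^{-2}P\subseteq S$.

The width of the pair $i,j$ is $d_{ij}+d_{ji}$. The average of the $r^2$ points $z^{ij}$ satisfies each constraint of $P$ with slack at least $r^{-2}$ times the corresponding width. So $P$ contains a translate of $r^{-2}B$, and $S$ contains a translate of $q^{-4}B$. The inclusion $S\subseteq B$ is immediate.

(a) By convexity, $z/\max(1,h(z))\in S$, so $h(z)\ge\|z\|-1$. Also $h\le1$ on the inner ball. Integration gives the bounds on $Z$ and $p$. The inequality $he^{-h}\le2e^{-h/2}$ gives the bound on $\mathbb Eh$.

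(b) Write the inner ball as $o+4\alpha B$, and take $u\in B$ with $y\cdot u=\|y\|_*$. Each of the balls $o\pm3\alpha u+\alpha B$ has probability at least $c$. The values of $y\cdot z$ on one differ from those on the other by at least $4\alpha\|y\|_*$. On one of them, therefore, $|y\cdot z-s|\ge2\alpha\|y\|_*$.

(c) By (b),

$$\mathbb E[y\cdot(z-\mu)]^+=\tfrac12\mathbb E|y\cdot(z-\mu)|\ge c\|y\|_* .$$

Replacing $\mu$ by a sufficiently close $g$ loses at most half of this bound. By (a) and the Cauchy–Schwarz inequality, every open half-space with $g$ on its boundary then has probability bounded below by a constant. A convex set that misses $g$ misses one such half-space.

(d) By (a) for $p'$, the variable $y\cdot z$ lies within $C\|y\|'_*$ of a constant, except with $p'$-probability as small as we wish. Under $p$ the exceptional probability grows by at most $\|p-p'\|_1$. Part (b) then forces $\|y\|_*\le C\|y\|_*'$. The reverse inequality follows by symmetry.

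The balls of radius $C$ about the two minimizers carry most of the respective masses, so they intersect. Hence $\int\|z-\mu\|^2(p+p')\le C$. Applying the Cauchy–Schwarz inequality to $\int(z-\mu)(p-p')$ finishes the proof. ∎

### Proof of Lemma 3

*Minimizers and widths.* Given one finite point, an L-convex function of at most $q$ variables with differences bounded by $m$ is minimized in $O(\log m)$ operations. Indeed, halve the step size repeatedly and inspect the at most $q^q$ candidates supplied by (M2). For $h$, we start from the previous $z^\circ$, or initially from $0$.

The function $s\mapsto\min\{h(z):z_j-z_i=s\}$ is convex. By the formula in (M1), it is the linear interpolation of its values at integers. To evaluate it at an integer, first minimize $|z_j-z_i-s|$ over the domain of $h$. If the minimum is zero, minimize $h$ under the constraint, starting from the point found. Bisection and interpolation now give each width exactly.

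*Mean and quantile.* Take a minimum spanning tree of $Q$ with respect to the widths. Use as coordinates the differences of $z-z^\circ$ along its free arcs, divided by $\ell_e$. Every arc on the tree path from $i$ to $j$ is at most as wide as $(i,j)$. So the maximum norm in these coordinates is equivalent to $\|\cdot\|$.

Put a grid of mesh $\varepsilon^2$ on the centered cube of side $s=C\log(1/\varepsilon)$, with weights proportional to $e^{-h}$. By Lemma 2(a), the complement of the cube contributes $O(\varepsilon^2)$ to the mass and to the mean. For a convex subset of the cube, counting grid cells gives the volume with error $O(\varepsilon^2s^q)$.

The superlevel sets of $e^{-h}$ are convex. Integrating over levels shows that the normalized grid measure gives the probability of every convex set with error $O(\varepsilon^2s^q)$. Applied to half-spaces, this gives the mean with error $O(\varepsilon^2s^{q+1})$. Rounding that estimate yields $g_Q$.

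By Lemma 2(c), $g_Q$ is interior to the domain in $X_Q$. Hence $V_Q$ is finite and affine on any full-dimensional simplex of $X_Q$ containing $g_Q$. Its gradient there provides $a_Q$.

Let $\omega$ be the least number for which $\{W>\omega\}$ has grid measure at most $2\varepsilon$. Since $\{W\le\omega\}$ and $\{W<\omega\}$ are convex, both requirements on $\omega$ hold.

The exponentials are needed only to accuracy $\varepsilon^{O(q)}$, which truncation and Taylor series provide. Floors are taken only of polynomially bounded numbers and are found by bisection. ∎

### Proof of Lemma 4

By (3), $p$ is proportional to $p^0e^{\delta\cdot(z-g)-(t-t^0)W}$, and $\|\delta\|_*^0\le C\varepsilon$. Lemma 2(a) and the choice of the deadline give

$$\mathbb E^0\big|e^{\delta\cdot(z-g)}-1\big|\le C\|\delta\|_*^0,\qquad \mathbb E^0\big(1-e^{-(t-t^0)W}\big)\le4\varepsilon. \tag{11}$$

Hence $\|p-p^0\|_1\le C\varepsilon$. Lemma 2(d) gives the equivalence of the norms and the first bound in (4).

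The vector $u=t^0a-y^0$ is a subgradient of $h^0\ge0$ at $g$, so $[u\cdot(z-g)]^+\le h^0(z)$. Parts (a) and (c) of Lemma 2 give $\|u\|_*\le C$. Since $ta-y=u-\delta$, the second bound in (4) follows.

Finally,

$$0\le W(z)=R(z)-R(g)-(a-f)\cdot(z-g).$$

Thus $R(z)\ge[(a-f)\cdot(z-g)]^+$, and Lemma 2(c) gives $\|a-f\|_*\le C\,\mathbb ER$. Taking expectations in the same identity gives $\mathbb EW\le\mathbb ER+\|a-f\|_*\|\mu-g\|$. This proves (5). ∎

### Proof of Lemma 5

All forests are stored in dynamic trees [22]. These support updates, path additions, path labeling, path extrema, and common ancestors in polylogarithmic time.

*Recording flow.* Each arc and each copy of an arc has two counters, one for signed flow and one for absolute flow. To *post* a flow on a forest path or an arc is to add it to these counters. Cycle steps are posted at once.

A copy is emptied into the counters of its arc when it is deleted, or when $\ell_e$ times its absolute counter reaches $\varepsilon/(4\gamma)$. Path minima detect the latter event. At the end of a step, an arc is reported if $\ell_e$ times its own absolute counter is at least $\varepsilon/4$. Clearing $F_e$ clears all counters of $e$ and of its copies.

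On an unreported arc, the posted flow is therefore at most $\varepsilon/(2\ell_e)$ in absolute value. The total posted flow, weighted by length, will be at most $N_c\varepsilon+U$. This bounds the number of reports as claimed. Apart from deletions, there are at most $4\gamma N$ emptyings.

*Routing one demand.* Let $r\neq0$ be a demand with $s$ nonzero entries. In the forest of (D1), take the subforest spanned by all copies of these $s$ nodes. Using Euler tour order and common ancestors, compress it to $O(\gamma s)$ paths. Then identify the copies of each of the $s$ nodes. In the resulting graph, $r$ can be routed at cost at most $\gamma\operatorname{opt}(r)$.

Scale $r$ so that $\|r\|_1=m^{20}$, and round it to an integer vector with zero sum. Apply (D3), and route the rounding error on a spanning tree. Rounding adds at most $m^4$ to the cost, whereas the scaled optimum is at least $\eta m^{20}/2$. Thus $sm^{o(1)}$ operations give a routing of cost at most $2\gamma\operatorname{opt}(r)$. It consists of edge-disjoint forest paths, each with a constant rate.

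*Levels.* Put

$$J=\Big\lceil\sqrt{\log m/\log(1+2\gamma)}\Big\rceil,\qquad \beta=\lceil m^{5/J}\rceil,\qquad \Lambda=(1+2\gamma)^J .$$

Both $\beta$ and $\Lambda$ are $m^{o(1)}$. Level $j\in\{0,\dots,J-1\}$ stores a flow $v_j$ as a list of labeled paths, together with a bound $\lambda_j$ on its cost. It also stores the sparse vector

$$r_j=d-\sum_{i>j}\partial v_i .$$

The flow accrued by a level is $v_j$ times the total duration of the time steps since it was built. This flow is posted when the level is discarded. A reset discards all levels and restarts a count of requests.

At a time step, level $j$ is rebuilt if the count has reached a new multiple of $\beta^j$ since the previous time step or reset. Higher levels are rebuilt first. To rebuild level $j$, route $r_j$ as above and let $\lambda_j$ be the cost. If $j\ge1$, remove from the routing every copy with

$$\ell_e\,|\text{rate}|>\frac{\lambda_j}{2J\gamma\beta^j}.$$

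There are at most $2J\gamma\beta^j$ such copies, and path maxima find them. What remains is $v_j$. Consequently $r_{j-1}$ has at most $4J\gamma\beta^j$ nonzero entries.

Level $0$ is rebuilt at every time step, keeps its whole routing, and is discarded at the end of the step. The step uses $v=\sum_jv_j$ and $\lambda=\sum_j\lambda_j$. Thus $\partial v=d$.

When a copy is deleted, or its arc is about to be cleared, we remove it from every level and post its accrued flow. This splits at most one path per level and changes $O(J)$ entries of each $r_j$. In particular, $F_e$ can be read from the counters. The cost of $v_j$ in the current lengths never exceeds $\lambda_j$.

*Quality.* Let $\Theta$ be the maximum in (6). When level $j$ was built, the higher levels were the present ones, apart from later removals. Hence

$$\lambda_j\le2\gamma\Big(\Theta+\sum_{i>j}\lambda_i\Big).$$

Downward induction gives $\Theta+\lambda\le\Lambda\Theta$, which proves (6).

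Level $j$ serves for at most $\beta^j$ time steps, each with $\lambda_j\tau\le\varepsilon$. For $j\ge1$, its unposted flow on an arc is therefore at most $\varepsilon/(2J\ell_e)$. Summing over levels and adding the posted flow gives $\ell_e|F_e|\le\varepsilon$ on every unreported arc.

*Cost.* Level $j$ is rebuilt at most $N/\beta^j$ times. The support of $r_j$ is at most $4J\gamma\beta^{j+1}$ plus the number of entries changed since the last reset or rebuild of level $j+1$. Each changed entry is counted in at most $\beta+1$ rebuilds. For the top level this holds because $\beta^J>N$.

There are $(m+N)m^{o(1)}$ changes in all, including those caused by forest updates. The total size of the routed demands, and hence the total cost, is $(m+N)m^{o(1)}$. ∎

### Proof of Lemma 6

We begin with two estimates. Put $\varphi_Q=-\log p_Q(x_Q^*)$. Then

$$\varphi_Q=h_Q(x^*_Q)+\log Z_Q=\log\int_{X_Q}e^{(y_Q-tf_Q)\cdot(z-x_Q^*)-tR_Q(z)}\,dz . \tag{12}$$

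Outside refreshes, the widths of free arcs lie in $[cm^{-2},2m]$. By Lemma 2(a),

$$|\log Z_Q|\le C\log m. \tag{13}$$

Next let $\rho=\sum_Qy_Q$. Cycle steps and refreshes do not change $\rho$. By (8) and the choice of $T$,

$$\int\|\Pi\,d\rho\|_1\le3m\eta\quad\text{in each round}. \tag{14}$$

This also holds with $\Pi$ taken at any later moment, because blocks only merge.

(a) By the guarantee in (D2) and linear programming duality, there is $\tilde x$ with $|\tilde x_j-\tilde x_i-g_e|\le\kappa\ell_e$ on every arc. For a site $i$ with representative $o$, put $\hat x_i=\tilde x_o+x_i^*-x_o^*$. This moves each coordinate by at most $m\kappa\eta$. Since free arcs have $\ell_e\ge m^{-2}$, the vector $\hat x$ satisfies (9).

The vector $\hat x-x^*$ is constant on blocks and has range at most $3m^2$. By (4), until the next refresh,

$$\|\hat x_Q-\mu_Q\|\le C\kappa . \tag{15}$$

By duality again, the free arcs of $Q$ carry a flow of cost at most $C\|f_Q-a_Q\|_*$ whose net inflow has the same block totals as $f_Q-a_Q$. The sum of these flows has block totals $-b$. By (5), its cost is at most $C\Gamma$.

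Collecting the inflows at the representatives along fixed arcs at most doubles this cost, since $2m\eta\le m^{-2}$. Finally, $G$ has diameter at most $2m^2$. By (8), routing $b+d$ costs at most $4m^3\eta/T\le m^{-6}/T$.

(b) Differentiating (12) gives

$$d\Phi=\sum_Q(dy_Q-f_Q\,dt)\cdot(\mu_Q-x_Q^*)-\Gamma\,dt. \tag{16}$$

A cycle step adds a circulation $\Delta$ with $\|\Delta\|_\ell\le\varepsilon$ and $\sum_eg_e\Delta_e\le-\kappa\varepsilon/\gamma$. The terms in $x^*$ cancel. By (4), the change of $\Phi$ is at most $-\kappa\varepsilon/\gamma+C\varepsilon^{3/2}$. The claim follows from (7).

(c) In (16), write $\mu_Q-x_Q^*=(\mu_Q-\hat x_Q)+(\hat x_Q-x_Q^*)$. By (3), (5), and (15), the first part contributes at most $C\kappa(\Gamma+\lambda)\,dt$.

Since $\sum_Qf_Q=0$, the second part contributes $(\hat x-x^*)\cdot d\rho$. By (14), its absolute integral over a round is at most $9m^3\eta\le m^{-6}$. As $C\kappa\le1/2$, the claim follows.

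(d) All norms and expectations refer to the later state. First take a clique whose space $X_Q$ did not change. Put

$$u=(y'-t'f)-(y-tf),\qquad s=t-t'.$$

By (12),

$$Y:=\log(p'/p)=u\cdot(z-x^*_Q)+sR-(\varphi'-\varphi).$$

Let $D=-\mathbb EY\ge0$, the relative entropy. Taking expectations gives

$$\varphi'-\varphi=D+u\cdot(\mu-x_Q^*)+s\,\mathbb ER. \tag{17}$$

Since $Y^+\le(e^Y-1)^+$, we have $\mathbb E|Y|=D+2\mathbb EY^+\le D+\|p'-p\|_1$. Lemma 2(b), applied to the affine function $Y-sR$, yields

$$c\|u\|_*\le D+\|p'-p\|_1+s\,\mathbb ER .$$

Now replace $\mu$ by $\hat x_Q$ in (17), using (15). For small $\kappa$ we obtain

$$\varphi'-\varphi\ge u\cdot(\hat x_Q-x_Q^*)+\tfrac12s\,\mathbb ER-C\kappa\|p'-p\|_1. \tag{18}$$

Along the run,

$$\|dp\|_1\le2\,\mathbb E\big|d\delta\cdot(z-g)-W\,dt\big|\le C\big(\|d\delta\|_*+\mathbb EW\,dt\big).$$

So the distances $\|p'-p\|_1$ of these cliques sum to at most $C(M-M')$.

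At most $\nu$ cliques changed their space. For each of them, apply (18) to the density with the earlier parameters $(t',y')$ on the later space. Its negative log-likelihood at $x_Q^*$ is at most $h'(x_Q^*)+C\log m$, because $h'\ge0$ and the domain has polynomial volume. By (13), this is at most $\varphi'+C\log m$. The $L^1$ distance is at most $2$. Hence (18) holds for these cliques with its last term replaced by $-C\log m$.

Sum over all cliques. The linear terms add up to $(\rho'-\rho)\cdot(\hat x-x^*)$, which by (14) has absolute value at most $2m^{-6}$. This proves (10). ∎

### Proof of Lemma 7

*The potential.* After the initial refreshes, $\Phi\le Cm\log m$. By (12) and (13), $\Phi\ge-Cm\log m$ throughout.

A refresh that fixes arcs correctly keeps both $z^\circ$ and $x_Q^*$ in $X_Q$. It leaves $h_Q(x_Q^*)$ unchanged, and so changes $\Phi$ by at most $C\log m$. There are at most $m$ such refreshes. Other refreshes do not change $\Phi$.

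Put $L=m\log m+\kappa U$. By parts (b) and (c) of Lemma 6, the total upward variation of $\Phi$ is at most $CL$. Since $\Phi$ is bounded below, the same holds for its downward variation, and

$$\frac{\kappa\varepsilon}{\gamma}N_c+\int\Gamma\,dt\le CL .$$

By (5),

$$M\le C\Big(N_c\varepsilon+U+\int\Gamma\,dt\Big)\le C\gamma L/\kappa . \tag{19}$$

Let $T_r$ be the starting time of stage $r$. Let $\Gamma_r$ be the largest value of $\Gamma$ at the start of one of its time steps. Apply (10) to a state attaining $\Gamma_r$. As the earlier state, take the start of stage $r-1$, or the state after the initial refreshes if $r=1$.

Then $t-t'\ge T_r/2$, and each part of the run lies in at most two of these intervals. Therefore

$$\sum_rT_r\Gamma_r\le C(L+\kappa M)\le C\gamma L .$$

Stage $r$ lasts at most $T_r$. So (6) and Lemma 6(a) give

$$\kappa U\le C\kappa\Lambda\Big(1+\sum_rT_r\Gamma_r\Big)\le C\kappa\Lambda\gamma L\le L/2,$$

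where the last inequality is the choice of $C_1$. Hence $L\le2m\log m$. It follows that $\Phi\le Cm\log m$ and that $N_c$, $U$, and $M$ are $m^{1+o(1)}$.

*Refreshes.* By Lemma 5 there are $m^{1+o(1)}$ reports. Suppose that a clique reaches its deadline, and let $M_Q$ be its movement since its last refresh. Consider

$$I=\mathbb E^0e^{\delta\cdot(z-g)-(t-t^0)W}.$$

This quantity starts at $1$ and satisfies $d\log I=d\delta\cdot(\mu-g)-\mathbb EW\,dt$. Thus $\log I\ge-CM_Q$.

At the deadline, $(t-t^0)W\ge\varepsilon$ with $\mathbb P^0$-probability at least $\varepsilon$. By (11), $I\le1-\varepsilon^2/2+CM_Q$. The two bounds give $M_Q\ge c\varepsilon^2$. So at most $CM/\varepsilon^2$ deadlines are reached, and there are $m^{1+o(1)}$ refreshes.

*Rounds and loaded entries.* We have

$$tb=\Pi\sum_Q(ta_Q-y_Q)+\Pi\rho .$$

The indicator of a block, restricted to $Q$, is a direction of $X_Q$ of norm at most $Cm^2$. By (4) and (14), $t|b_i|\le Cm^3$.

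An entry that is active at the start of a stage thus satisfies $\eta\le T|b_i|\le Cm^3$. Since $T$ at least doubles from one stage to the next, an unchanged entry is loaded $O(\log m)$ times. Each refresh changes $O(1)$ entries, so $m^{1+o(1)}$ entries are loaded in all.

In every round, either the idle step reaches a deadline or an active entry is loaded. This bounds the number of rounds, and hence of idle steps. Finally, every time step has $\lambda\tau=\varepsilon$, reaches a deadline, or ends a stage. So there are $m^{1+o(1)}$ events. ∎

### Proof of Theorem 1

By Lemma 1, it suffices to treat bounded instances.

*All fixings are correct.* In the initial refreshes, $h_Q(x_Q^*)=0$. At a later refresh that follows a regular part of the run, (12), (13), and Lemma 7 give $h_Q(x_Q^*)\le H$, where $H=Cm\log m$. By convexity,

$$z^\circ+(x_Q^*-z^\circ)/H\in S .$$

If arc $(i,j)$ has width below $m^{-2}$, the integers $x_j^*-x_i^*$ and $z_j^\circ-z_i^\circ$ differ by at most $Hm^{-2}<1$. They are therefore equal. This fixing leaves $h_Q(x_Q^*)$ unchanged, so the argument applies to the next fixing in the same refresh.

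By Lemma 7, a regular part cannot reach $m^2$ events when $m$ is large. By induction on events, the whole run is regular and stops after $m^{1+o(1)}$ events.

*The output is optimal.* On exit, $b=0$ and every deadline is infinite. By Lemma 6(a), system (9) has a solution $\hat x$.

Each convex set $\{W_Q=0\}$ has $\mathbb P^0$-probability at least $1-3\varepsilon$, and $\|\hat x_Q-\mu^0_Q\|^0\le2\kappa+\varepsilon$. Lemma 2(c) gives $W_Q(\hat x_Q)=0$. Since $\hat x-x^*$ is constant on blocks,

$$E(\hat x)-E(x^*)=b\cdot(\hat x-x^*)-\sum_QW_Q(x_Q^*)\le0 .$$

Thus $\hat x$ minimizes the extension, and $\lfloor\hat x\rfloor$ minimizes $E$.

*Cost.* Lemmas 3, 5, and 7, together with (D1) and (D2), bound the cost of steps 1 and 2 by $m^{1+o(1)}$. The data of (9) are polynomially bounded integer multiples of $\kappa\eta$, so (D3) solves that system within the same bound. ∎

### Proof of Proposition 1

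A finite function on $\mathbb Z^Q$ that is not submodular violates submodularity on a unit square. After a translation, there are unit vectors $e_i\ne e_j$ with

$$V(0)+V(e_i+e_j)>V(e_i)+V(e_j).$$

Add linear functions of differences so that the values at $0$ and $e_i+e_j$ are equal, and the value at $e_j$ is slightly below that at $e_i$. The latter two values are then below the former two.

If $|Q|\ge3$, choose a third site $o$. Add large multiples of $\operatorname{dist}(k_i-k_o,[0,1])$, of $\operatorname{dist}(k_j-k_o,[0,1])$, and of $|k_l-k_o|$ for all $l\ne i,j$. If $|Q|=2$, add a large multiple of $\operatorname{dist}(k_i-k_j,[-1,1])$.

Modulo constants, a binary move from $e_i$ either stays there, leads to $0$ or $e_i+e_j$, or incurs a large penalty. So no binary move improves $e_i$, although $e_j$ has lower energy. ∎

### Proof of Proposition 2

Choose $\lfloor n/2\rfloor$ disjoint grid edges and give all other edges the zero potential. On each chosen edge, use a potential with domain $\{0,\dots,K\}$. These subproblems are independent, and there is a minimizer of range at most $K$.

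For each chosen edge, the usual bisection adversary keeps an interval $(u,v)$. Initially the interval is $(0,K)$, with value $1$ at both ends. While $v-u\ge3$, the $i$th query inside the interval receives the value $(K+1)^{-i}$ and replaces the nearer endpoint. Other queries in the domain are answered by linear interpolation between the values already assigned.

Assign the value $0$ to any integer in $(u,v)$ and interpolate. On either side of that integer, successive assigned values fall by a factor of at least $K+1$ over a distance of at most $K$. The resulting function is therefore convex, agrees with all the answers, and has that integer as its only minimizer.

The algorithm must thus continue until $v-u\le2$. This takes at least $\log_2K-1$ queries on each chosen edge. ∎

### Proof of Corollary 1

Let $\chi_A$ denote the indicator of $A$. For $A\subseteq A'$, apply (2) to $x+\chi_A+\chi_{A'}$ and $x+\mathbf 1$. This gives

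$$V(x+\chi_A+\chi_{A'})+V(x)\ge V(x+\chi_A)+V(x+\chi_{A'}). \tag{20}$$

Suppose that a labeling $k$ of finite energy has two consecutive values that differ by more than $r$. Let $A$ be the set of sites above this gap. Restrict attention to one clique, and let $k^\circ$ be a minimizer of its potential with range at most $r$.

Every upper level set of $k-\chi_A-k^\circ$ contains $A$ or is contained in it. Modulo constants, we pass from $k^\circ$ to $k-\chi_A$ by adding the indicators of these sets one at a time. Applying (20) at each addition gives

$$V(k)+V(k^\circ)\ge V(k-\chi_A)+V(k^\circ+\chi_A).$$

All the intermediate values are finite. Indeed, each difference of an intermediate point lies between the corresponding differences of $k^\circ$ and $k$, and an L-convex domain is defined by bounds on differences [13, Ch. 5].

Since $k^\circ$ is a minimizer, $V(k-\chi_A)\le V(k)$ for every clique. Gaps larger than $r$ can therefore be reduced without raising $E$. Modulo constants, only finitely many labelings have no such gap, and each has range at most $r(n-1)$. One of them is a minimizer, and Theorem 1 applies. ∎
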